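# Hysteresis in a Dynamic Game of Mining at a Loss before a Difficulty Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the reward falls below the energy cost of a block, a proof-of-work blockchain reaches its next difficulty adjustment only if miners work at a loss. We formulate this situation as a dynamic game without side payments, in which each miner receives a fixed future value at the adjustment. Strategies depend only on the public chain, which does not identify the miners. For $n$ identical miners, let $r$ be the ratio of a miner's future value to the loss on all remaining blocks, and let $b$ be his/her block rate divided by the discount rate. We prove that shutdown and recovery coexist as equilibrium outcomes in the range $1/n+2/b<r<1$, with asymptotically exact endpoints. This holds uniformly in $n$ when the future value, measured in losses per block, is large but small compared with $b/\ln b$. Thus, the benefit of adding miners saturates. The bound behind the saturation also covers heterogeneous miners. If blocks identify their creators and $n$ is at most polynomial in $b$, the term $2/b$ disappears, provided that the future value is also large compared with $\ln b$.

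## I. Introduction

In a proof-of-work blockchain such as Bitcoin [1], miners consume energy to create blocks, and the difficulty is adjusted after a fixed number of blocks. If the value of the reward drops sharply, every block may become unprofitable. The adjustment would restore profitability, but it takes place only if somebody creates the remaining blocks. The resulting halt is called a *death spiral* [2]. Miners who value the future of the network have a reason to prevent it, yet each of them prefers that the others bear the loss.

Toda, Kuze, and Ushio [3] modeled participation in mining as a one-shot game and found hysteresis. With $n$ identical miners, reward $R$, and energy cost $d$ per block, full participation and shutdown are both equilibria of their game for $1/n\le R/d\le 1$. They concluded that more miners can be retained with a smaller reward. However, their utility charges a miner only for the races that he/she wins. When all energy is charged, their hysteresis disappears (Section II-B). It is therefore natural to ask whether hysteresis and the $1/n$ law arise when miners pay their full costs.

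Several studies consider energy costs together with difficulty adjustment. Fiat et al. [4] and Goren and Spiegelman [2] showed that miners can profit from idling. Noda et al. [5] showed that Bitcoin's rule can be unstable when miners pause whenever mining is unprofitable. Chaidos et al. [6] analyzed one-shot participation games. These studies do not determine how many unprofitable blocks forward-looking miners can create in equilibrium. That question is a dynamic contribution problem [7]–[9] with hidden effort. To our knowledge, the threshold below is also new in that literature.

In this paper, we answer the question for a game in which the future values are fixed and strategies depend only on an anonymous public chain. For identical miners, in the asymptotic regime of Theorem 1, hysteresis exists and its lower end is
$$\frac1n+\frac2b .$$
The first term is the law of [3]. The second is the cost of motivating many miners at once when nobody can tell who created a block, and adding miners does not reduce it.

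We use the recursive approach of [10] and transfers of continuation utility as in [11], with idle miners acting as budget breakers in the sense of [12]. The principle that noisy incentives have a cost governed by curvature or variance appears in [13], [14]. Our new tools are an entropy inequality valid in every equilibrium and a rotation scheme that asymptotically attains it.

Section II defines the game, Section III derives the thresholds, and Section IV illustrates them for a network of fixed size.

## II. Game Formulation

### A. Mining at a loss as a game

There are $n\ge2$ miners, and $m\geq 1$ blocks remain before the adjustment. At full power, miner $k$ creates blocks at Poisson rate $\lambda_k$ and pays $c_k$ per unit time. Each block earns $R$. We assume that the expected loss per block,
$$\ell_k=c_k/\lambda_k-R,$$
is positive. At each time, miner $k$ operates a fraction $s_k\in[0,1]$ of his/her hardware, which the others do not observe. Blocks are published immediately, and there are no side payments.

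Let $\tau\le\infty$ be the time of the $m$-th block. At time $\tau$, miner $k$ receives a fixed future value $V_k>0$. For example, Bitcoin limits an adjustment to a factor of four, so the next difficulty does not depend on $\tau$ once the chain is sufficiently late. We call the event $\tau<\infty$ *recovery*, and the event that no block is created *shutdown*.

The public history consists of the times and hashes of the blocks, including the hash of the last block before time 0. Hashes are independent and uniform on $[0,1]$, so they provide public lotteries. A strategy specifies $s_k$ as a measurable function of the public history and the current time. An *equilibrium* is a profile that is optimal for each miner after every public history and at every time, that is, a perfect public equilibrium. We denote the game by $G(m)$.

### B. Derivation of the utility function

In [3], the expected cost of miner $k$ in one race is $c_k\lambda_k/(\sum_i\lambda_i)^2$, where the sum is over the participants. This is the cost incurred on the event that $k$ wins. The full expected cost is $c_k/\sum_i\lambda_i$. The resulting utility has the sign of $R\lambda_k-c_k$, regardless of the other miners.

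We charge the full cost. With discount rate $\rho>0$, the utility is
$$\mathbb E\left[e^{-\rho\tau}V_k+\int_0^\tau e^{-\rho t}s_k(t)(R\lambda_k-c_k)\,dt\right].$$
We measure time in units of $1/\rho$ and the utility of miner $k$ in units of $\ell_k$. Setting
$$b_k=\lambda_k/\rho,\qquad q_k=V_k/\ell_k,\qquad a_k=b_ks_k,$$
we obtain
$$U_k=\mathbb E\left[q_ke^{-\tau}-\int_0^\tau e^{-t}a_k(t)\,dt\right].\tag{1}$$

### C. Equilibrium conditions

Fix a profile and the initial hash. If no block has appeared by time $t$, let $v_k(t)$ be the continuation utility of miner $k$, and let $z(t)$ be the conditional expectation of $e^{-(\tau-t)}$. A superscript $+$ denotes the same quantities when the first block appears at $t$, averaged over its hash. We write $\Delta v_k=v_k^+-v_k$, $\Delta z=z^+-z$, and $\Lambda=\sum_ka_k$. Conditioning on the first block shows that $v_k$ and $z$ are Lipschitz and that, almost everywhere,
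$$\dot v_k=v_k+a_k-\Lambda\Delta v_k,\qquad \dot z=z-\Lambda\Delta z.\tag{2}$$

**Lemma 1.** A profile is an equilibrium if and only if every continuation after the first block is an equilibrium and, for every initial hash, every $k$, and almost every $t$,
$$a_k>0\Rightarrow\Delta v_k\ge1,\qquad a_k<b_k\Rightarrow\Delta v_k\le1.\tag{3}$$

*Proof.* When the continuations are equilibria, it suffices to check deviations that last until the first block. Let miner $k$ use $a_k'$, and let $\Lambda'$ be the resulting total rate. Subtracting the two instances of (2), we find that the gain at time $t$ is
$$\int_t^\infty e^{-\int_t^s(1+\Lambda')}\,(a_k'-a_k)(\Delta v_k-1)\,ds.$$
This is nonpositive for all $t$ and $a_k'$ exactly when (3) holds. ∎

Because a miner can stay idle, every equilibrium satisfies $0\le v_k\le q_kz$.

## III. The $n$-Miners Case

For identical miners, we omit the subscripts and define
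$$r=\frac qm=\frac{V}{m\ell}.$$
This ratio increases with the reward and plays the role of $R/d$ in [3].

**Theorem 1.** For every $\varepsilon\in(0,1)$, there are $q_0$ and $\eta>0$ with the following property. Consider $n\ge2$ identical miners with $b\ge3$ and $q_0\le q\le\eta b/\ln b$, and any $m\ge1$.

1. If $r\ge1+\varepsilon$, recovery has probability one in every equilibrium.
2. If $r\le1$, shutdown has probability one in some equilibrium.
3. If $r\ge(1+\varepsilon)(1/n+2/b)$, recovery has probability one in some equilibrium.
4. If $r\le(1-\varepsilon)(1/n+2/b)$, shutdown has probability one in every equilibrium.

We obtain the theorem from Propositions 1–3.

### A. Equilibria with shutdown

**Proposition 1.** If $m\le q_kb_k/(q_k+b_k)$ for some $k$, recovery has probability one in every equilibrium. If the miners are identical, $q\le b$, and $m\ge q$, shutdown has probability one in some equilibrium.

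*Proof.* If miner $k$ always mines, recovery occurs no later than his/her own $m$-th block. Hence, after every history,
$$v_k\ge(q_k+b_k)\left(\frac{b_k}{1+b_k}\right)^m-b_k.$$
The right side is positive because
$$m\ln(1+1/b_k)<\frac{q_k}{q_k+b_k}<\ln(1+q_k/b_k).$$
The conditional probability of recovery is at least $z\ge v_k/q_k$, so it is bounded away from zero. Lévy's zero–one law gives the first claim.

For the second claim, we use a war of attrition at each block. When $j\le q$ blocks remain, every miner uses $a_k=(q-j)/(n-1)$. By (2), $v_k=q-j$ and $\Delta v_k=1$. When $j>q$ blocks remain, nobody mines, so $v_k=0$ and $\Delta v_k<1$. Thus, (3) holds. ∎

### B. A bound for all equilibria

**Proposition 2.** There is an absolute constant $C$ with the following property. For arbitrary miners, let $b=\max_kb_k$ and $q=\max_kq_k\ge16$. If some equilibrium creates a block with positive probability, then
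$$m\le\left(1+\frac{C\ln^2q}{\sqrt q}\right)q\left(\frac1n+\frac2{b+4q}\right)^{-1}.$$

*Proof.* We first prove an inequality for equilibrium values and then use it to count blocks. Set
$$\gamma=\sqrt q,\qquad Q=q+\gamma,\qquad\theta=\frac{\gamma}{\gamma-2},$$
$$\kappa=\frac{\theta bQ}{2q}+\theta^2Q,\qquad\beta=\frac{\theta^2Q}{2\kappa}\le\frac12.$$
For $\xi=(z,v_1,\dots,v_n)$ with $0\le z\le1$ and $0\le v_k\le q_kz$, write
$$X=qz+\gamma,\quad X_k=q_kz+\gamma,\quad W_k=v_k+\gamma,\quad y_k=X_k-W_k.$$
By (1), $y_k$ is the expected discounted number of blocks that miner $k$ will create. Define
$$F(\xi)=\kappa X\ln\frac XQ+\sum_kX_k\ln\frac{X_k}{W_k}-\beta\sum_ky_k.$$
This function is smooth, bounded, and convex. We claim that
$$F(\xi)\le0\quad\text{in every equilibrium.}\tag{4}$$

*Step 1: The derivative of $F$.* We use induction on the number of remaining blocks. At recovery, $F=0$. For the induction step, fix the initial hash. We have $F(\xi^+)\le0$, and (2) gives
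$$\dot F=(1+\Lambda)F-\Lambda F(\xi^+)+I+\Lambda(\mathcal B+\beta)-L,\tag{5}$$
where
$$I=\nabla F(\xi)\cdot\xi-F(\xi),\qquad L=\sum_ka_k\frac{X_k}{W_k},$$
$$\mathcal B=F(\xi^+)-F(\xi)-\nabla F(\xi)\cdot(\xi^+-\xi).$$
Direct differentiation yields
$$I=\kappa\left(X-\gamma+\gamma\ln\frac QX\right)+\gamma\sum_k\left(\frac{X_k}{W_k}-1-\ln\frac{X_k}{W_k}\right).$$
The sum is nonnegative, and $\ln(Q/X)\ge1-X/Q$. Therefore,
$$I\ge\kappa qX/Q\ge\theta bX/2.\tag{6}$$
Let $\phi_k=W_k^+X_k/(W_kX_k^+)$. The second derivative of $X\ln X$ is at least $1/Q$. Evaluating the other terms of $\mathcal B$ exactly, we obtain
$$\mathcal B\ge\frac{\kappa}{2Q}(\Delta X)^2+\sum_kX_k^+(\phi_k-1-\ln\phi_k)\ge0.\tag{7}$$

*Step 2: Use of the incentives.* We show that $L\le I+\Lambda(\mathcal B+\beta)$. If $\Lambda\le\gamma b/2$, this follows from $L\le\Lambda X/\gamma\le bX/2$ and (6).

Suppose that $\Lambda>\gamma b/2$. If $a_k>0$, then $W_k^+\ge W_k+1$ by (3), so
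$$\frac{X_k}{W_k}\le\phi_kX_k^+-X_k\le X_k^+(\phi_k-1)+|\Delta X|.\tag{8}$$
For $0\le a<\Lambda$, maximization over $\phi>0$ gives
$$a(\phi-1)-\Lambda(\phi-1-\ln\phi)\le-a-\Lambda\ln\left(1-\frac a\Lambda\right)\le\frac{a^2}{2(\Lambda-a)}.$$
Moreover,
$$\sum_k\frac{a_k^2}{2(\Lambda-a_k)}\le\frac{b\Lambda}{2(\Lambda-b)}\le\frac{\theta b}2\le(\theta-1)\Lambda.$$
We combine these inequalities with (7), (8), and $X_k^+\le X+|\Delta X|$:
$$L-\Lambda\mathcal B\le\frac{\theta bX}2+\Lambda\left(\theta|\Delta X|-\frac{\kappa}{2Q}(\Delta X)^2\right)\le I+\beta\Lambda.$$

In both cases, (5) implies $\dot F\ge(1+\Lambda)F$. A positive value of $F$ would grow without bound, which is impossible. Averaging over the initial hash preserves $F\le0$ by convexity. This proves (4).

*Step 3: A bound on the remaining work.* Let
$$K=\kappa(1+2\beta)=(1+O(q^{-1/2}))(b/2+2q),$$
so that $K\ge\kappa/(1-\beta)$. The function $x\ln(x/(x-y))$ is at least $y$ and is nonincreasing in $x>y$. Hence, $F\le0$ implies
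$$-\sum_k\ln(1-y_k/X)\le K\ln(Q/X).$$
By Jensen's inequality,
$$\sum_ky_k\le X\psi(X),\qquad\psi(X):=n\left(1-(X/Q)^{K/n}\right).\tag{9}$$

*Step 4: Counting blocks.* Let $\tau_j$ be the first time at which $j$ blocks remain, and let $p_j=\mathbb E[e^{-\tau_j}]$. Some miner incurs a positive expected loss and has nonnegative utility, so $p_0>0$. Put $x_j=qp_0/p_j$, which is nonincreasing in $j$.

Average the value of $\xi$ at time $\tau_j$ with weight $e^{-\tau_j}/p_j$. The average satisfies $F\le0$ by convexity, and it has
$$qz=x_j,\qquad\sum_ky_k=\sum_{i<j}\frac{p_i}{p_j}=x_j\sum_{i<j}\frac1{x_i}.$$
By (3), almost surely some $v_k$ is at least 1 just after each block. Thus, $x_j\ge1$ for $j<m$. Because $\psi$ is decreasing, (9) gives
$$\sum_{i\le j}\frac1{x_i}\le\psi(x_j+\gamma)+\frac{1+\gamma\psi(\gamma)}{x_j}.$$
For $s\in[0,q)$, we apply this to the largest $j<m$ with $x_j>s$. Then
$$m=\int_0^q\sum_{i<m:\,x_i>s}\frac1{x_i}\,ds\le\int_0^Q\psi(s)\,ds+(1+\gamma\psi(\gamma))(1+\ln q).$$
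The last integral equals $QM$, where $M=(1/n+1/K)^{-1}\ge1/2$. Also, $\psi(\gamma)\le\min\{n,K\ln Q\}\le2M\ln Q$. The claim follows. ∎

### C. Equilibria with recovery

**Proposition 3.** For every $\varepsilon\in(0,1)$, there are $q_0$ and $\eta>0$ with the following property. Suppose that the miners are identical, $b\ge3$, $q\le b/2$, and
$$\hat q:=\min\{q,\eta b/\ln b\}\ge q_0.$$
Then, for every $m\le(1-\varepsilon)\hat q\,(1/n+2/b)^{-1}$, some equilibrium recovers with probability one.

We construct equilibria backward from the adjustment, assuming throughout that the miners are identical and $q\le b/2$. Let $E_m\subseteq[0,q]^n$ be the set of utility vectors of equilibria of $G(m)$ that recover with probability one, with $E_0=\{(q,\dots,q)\}$. This set is invariant under permutations, and public lotteries make it convex. We use the following theorem of Rado [15].

**(M)** Suppose that $v$ and $v'$ have the same total and that, for every $i$, the sum of the $i$ smallest entries of $v'$ is at least that of $v$. Then $v'$ is a convex combination of permutations of $v$.

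Let $e_k$ be the $k$-th unit vector, $\mathbf 1_S$ the indicator vector of $S$, and $\delta_A=Ab/(1+Ab)$.

**Lemma 2.**

(a) If $v\in E_m$ and $v_k\ge1$, then $\delta_1(v-e_k)\in E_{m+1}$.

(b) Let $v^1,\dots,v^T\in E_m$, and let $S_1,\dots,S_T$ be teams of $A$ miners each. Put
$$\bar v=\frac1T\sum_{g=1}^T\left(v^g-\frac{\mathbf 1_{S_g}}A\right).$$
Suppose that $\bar v\ge0$, that $v_k^g-\bar v_k>1$ for $k\in S_g$, and that $v_k^g-\bar v_k\le1/2$ for $k\notin S_g$. Then $\delta_A\bar v\in E_{m+1}$.

*Proof.* (a) Miner $k$ mines alone at full power until the first block, and play continues with utility $v$. The initial utility is $\delta_1(v-e_k)$. We have $\Delta v_k\ge1$, and $\Delta v_i\le q/(1+b)<1$ for $i\ne k$. Lemma 1 applies.

(b) The teams mine at full power in cyclic order, in time slots of equal length. The initial hash selects a uniform phase. If the block appears in a slot of $S_g$, play continues with utility $v^g$. The initial expected utility is exactly $\delta_A\bar v$.

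As the slot length tends to zero, the continuation utility before the block tends to $\delta_A\bar v$, uniformly in time and phase. Now $v_k^g-\delta_A\bar v_k$ exceeds 1 for $k\in S_g$, and is at most $1/2+q/(1+b)<1$ otherwise. Thus, (3) holds for sufficiently short slots. ∎

A *ladder* of width $P$ and spacing $h$ is a set of miners with exactly $P$ members at each utility level $v_*+ih$, $i=0,\dots,J$, where $v_*\ge1$. We call these levels *rungs*, and $H=Jh$ the *height*. The next lemma shows that a ladder can mine at about the speed of $H/2$ miners while passing the whole loss to a miner above it.

**Lemma 3.** For every integer $P\ge4$, there is $H_0\ge1$ with the following property. Let $v\in E_m$ contain a ladder of width $P$, spacing $h\le1/P$, and height $H\ge H_0$. Then there is $\delta\in(0,1)$ with
$$\frac1\delta-1\le\frac{2+O(1/P)}{bH}\tag{10}$$
such that $\delta(v-e_j)\in E_{m+1}$ for every miner $j$ with $v_j\ge v_*+H+1$. The implied constant is absolute.

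*Proof.* We regard the ladder as $P$ columns, each with one miner per rung. Let $T=\lfloor1/h\rfloor+3$, so that $(T-2)h>1$ and $Th\le1+3h$.

A *window* of size $a$ consists of $(a+1)T$ consecutive rungs, which we number from 1. For $g=1,\dots,T$, let $S_g$ be the $A=Pa$ miners on its rungs $g,g+T,\dots,g+(a-1)T$. We obtain $v^g$ from $v$ by moving each member of $S_g$ up $T-1$ rungs, and moving the $T-1$ miners that he/she passes in the same column down one rung. This is a permutation, so $v^g\in E_m$.

A miner moves up for at most one $g$ and down for at most $T-1$ values of $g$. Since $1/(AT)\le h$, we have
$$v_k-2h<\bar v_k<v_k+h.$$
Hence, $v_k^g-\bar v_k>(T-2)h>1$ for $k\in S_g$, and $v_k^g-\bar v_k<2h\le1/2$ otherwise. Also, $\bar v\ge0$ because $v_*\ge1$. Lemma 2(b) gives $\delta_A\bar v\in E_{m+1}$.

Let $D_i$ be the sum of $\bar v_k-v_k$ over the rungs up to $i$ in one column. It equals 0 below the window and $-1/P$ above it. Inside the window, an upward move that starts $j$ rungs below $i$, where $0\le j<T$, contributes $h(T-1-j)/T$ together with its downward moves. Therefore,
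$$D_i\le\frac{h(T-1)}2\le\frac12+\frac1P.\tag{11}$$

We next combine windows. Set
$$\nu=1+\frac1P,\qquad\mu=1+\frac2{P+2}>\nu.$$
Starting at rung 1 of the ladder, place consecutive disjoint windows of sizes $\lceil\nu^w\rceil$, $w=1,\dots,N$, with $N$ maximal. Then
$$H\le(1+3/P)(P\nu^{N+2}+2N+2).$$
For large $H_0$, it follows that $N$ is large and $H\le(1+O(1/P))P\nu^N$.

Let $\bar v^{(w)}$ and $A_w=P\lceil\nu^w\rceil$ belong to window $w$. Let move $w=0$ be Lemma 2(a) for a uniformly chosen miner on rung 0. For this move, $A_0=1$ and $D_i=-1/P$ for all $i$. We use the weights
$$\alpha_0=\mu^{-N},\qquad\alpha_w=(\mu-1)\mu^{w-1-N}\quad(1\le w\le N),$$
which sum to one. Put $\hat v=\sum_w\alpha_w\bar v^{(w)}$ and $1/\delta=\sum_w\alpha_w/\delta_{A_w}$. By convexity, $\delta\hat v\in E_{m+1}$. For $w\ge1$, the weights satisfy
$$\left(\frac12+\frac1P\right)\alpha_w=\frac1P\sum_{w'<w}\alpha_{w'}.$$
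By (11), every partial sum of $\hat v$ along the ladder is thus at most that of $v$. This includes sums that stop within a rung, because the columns are identical. The total on the ladder falls by exactly 1, and all other entries are unchanged. Applying (M) to the ladder together with miner $j$, we obtain $\delta(v-e_j)\in E_{m+1}$.

Finally, summing a geometric series gives
$$b\left(\frac1\delta-1\right)=\sum_w\frac{\alpha_w}{A_w}\le\mu^{-N}+\frac{\mu-1}{\mu-\nu}\cdot\frac1{P\nu^N}.$$
Here $(\mu-1)/(\mu-\nu)=2P/(P-2)$ and $\mu^{-N}=o(\nu^{-N})$. This proves (10). ∎

*Proof of Proposition 3.* Fix a large integer $P$, and let $\zeta=1/P$. Constants $C_P$ depend only on $P$, whereas implied constants are absolute. We choose $n_0$ large in terms of $P$, then $q_0$ large and $\eta$ small.

Starting from $E_0$, we repeatedly apply Lemma 2(a) or Lemma 3. Each step adds one block. Write the current vector as
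$$v_k=z(q-\hat q+u_k),$$
where $z$ is the product of the factors $\delta$ used so far. Initially, $z=1$ and $u_k=\hat q$. A step lowers one $u_k$ by $1/z$ and then multiplies $z$ by $\delta$. By convexity, this charge can be divided arbitrarily among the miners eligible for it. It suffices to perform $(1-O(\sqrt\zeta))\hat q/(1/n+2/b)$ steps.

If $n\le n_0$, we apply Lemma 2(a) $\lfloor(1-\zeta)^2n\hat q\rfloor$ times and divide each charge evenly. Throughout, $z\ge e^{-n\hat q/b}\ge1-\zeta$ and $u_k\ge\zeta\hat q$. Thus, $v_k\ge1$, and all steps are valid. We now assume $n>n_0$.

*Phase 1: Building a ladder.* Let
$$J=\lfloor\min\{\zeta^2n,(1-3\zeta)\hat q/\zeta\}\rfloor.$$
For $i=0,\dots,J$ in order, we lower $P$ new miners to $u_k=\zeta\hat q+i\zeta$. This uses at most $2\zeta n$ miners. The other $n'\ge(1-2\zeta)n$ miners form the *pool*. Any excess in the last charge of a ladder miner is divided evenly over the pool.

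For $i\le6PH_0$, we use Lemma 2(a). For larger $i$, we use Lemma 3 with rungs $0,\dots,\lfloor i/2\rfloor$. As long as $z\ge1/2$, this ladder has spacing $z\zeta\le1/P$ and height at least $\zeta i/6\ge H_0$. Its bottom is at least 1, and every charged miner is at least 1 above its top.

Each ladder miner needs at most $\hat q$ steps. Hence, throughout this phase,
$$\ln\frac1z\le\frac{C_P\hat q}b\left(1+\sum_{i=1}^J\frac1i\right)\le C_P'\eta.$$
Thus, $z\ge1-\zeta$, which justifies the condition $z\ge1/2$. The excess is at most 2 per ladder miner, so the pool ends at a common level $u_0\ge\hat q-1$.

*Phase 2: Charging the pool.* Let $u$ be the common level of the pool. We apply Lemma 3 with all rungs whose utility is at least 1 below that of the pool, and we divide the charge evenly over the pool. We continue while $z\ge\zeta$ and $u\ge\sqrt\zeta\,\hat q$. The bottom of the ladder remains at least 1, and the available height satisfies
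$$H\ge z\min\{\zeta^3n/2,\;u-4\zeta\hat q\}\ge H_0.$$
Each step lowers $u$ by $\Delta=1/(n'z)$. By (10), it lowers $\ln z$ by at most
$$\sigma\frac{\Delta}u+\frac{C_P}b\Delta,\qquad\sigma=(2+O(\sqrt\zeta))\frac nb.$$
Since $C_P\hat q/b\le\zeta$, summation gives
$$z\ge(1-O(\zeta))(u/u_0)^\sigma.\tag{12}$$
Let $u_1>0$ be the final level. The number of steps is
$$\sum n'z\Delta\ge(1-O(\zeta))\,n\int_{u_1}^{u_0}\left(\frac u{u_0}\right)^\sigma du=(1-O(\zeta))\frac{nu_0}{1+\sigma}\left(1-\left(\frac{u_1}{u_0}\right)^{1+\sigma}\right).$$
At the end, either $u_1/u_0\le2\sqrt\zeta$, or $z<\zeta$ and (12) gives $(u_1/u_0)^\sigma\le2\zeta$. In both cases, the last factor is $1-O(\sqrt\zeta)$. Taking $P$ large completes the proof. ∎

*Proof of Theorem 1.* We take $q_0$ large and $\eta$ small, and note that $q\le\eta b$. The first condition of Proposition 1 reads $r\ge1+q/b$, so that proposition gives items 1 and 2. Proposition 3 with $\hat q=q$ gives item 3. Proposition 2 gives item 4 because $b+4q\le(1+4\eta)b$. ∎

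Theorem 1 yields hysteresis and jumps in the sense of [3]. As the reward falls, recovery remains an equilibrium outcome until $r$ is about $1/n+2/b$. As the reward rises again, shutdown remains an equilibrium outcome until $r$ is about 1. If $q$ is a fixed fraction of $b$, at most one half, Propositions 2 and 3 still determine the largest feasible $m$ within a factor $O(\ln b)$ for large $b$.

### D. Blocks that identify their creators

If all miners work at full power, each has positive utility whenever $r\ge(1+q/b)/n$, by the calculation in Proposition 1. Thus, the term $2/b$ is caused by incentives. To locate its source, suppose that the public history also records the creator of each block.

**Proposition 4.** Consider identical miners with $q\le b/2$ and identified blocks, and let $N=1+\lceil\log_2n\rceil$. If
$$m\le n\left(qe^{-Nq/b}-N\right),$$
some equilibrium recovers with probability one. If $m>nq$, every equilibrium shuts down with probability one.

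*Proof.* The proof of Lemma 1 applies with $v_k^+$ in (3) taken after a block created by $k$. Define $E_m$ for this game as before. Lemma 2(a) remains valid.

Let $v\in E_m$, let $S$ be a set of $A$ miners, and suppose that $v_j\ge v_k+1$ for all $k\in S$. Then $v+e_k-e_j\in E_m$ for $k\in S$, by symmetry and convexity. Let $S$ mine at full power, with continuation $v+e_k-e_j$ if $k\in S$ creates the block. A block from an outsider is treated as a block from a fixed member of $S$. The initial utility is $\delta_A(v-e_j)$. A miner's own block raises his/her utility by at least 1 inside $S$, and by at most $q/(1+b)$ outside $S$. Hence, $\delta_A(v-e_j)\in E_{m+1}$.

First, we lower one miner below utility 1 by Lemma 2(a). For $i=0,\dots,N-2$, we let the first $2^i$ miners form $S$, and we lower each of the next $2^i$ miners, or all remaining miners, below $i+2$. Each miner is charged at most $q$ times, so each of the $N$ stages has a total discount factor of at least $e^{-q/b}$. A miner charged $t$ times ends with utility at least $qe^{-Nq/b}-t$ and less than $N$. Summing $t>qe^{-Nq/b}-N$ over the miners proves the first claim.

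With $p_j$ as in Proposition 2, the sum of the utilities is $nqp_0-\sum_{j<m}p_j$. This is negative if $m>nq$ and a block is created with positive probability. ∎

Therefore, with identified blocks, the lower threshold is $(1+o(1))/n$ whenever $\ln n=o(\min\{q,b/q\})$.

## IV. Numerical Illustration

Consider a network of fixed size divided equally among $n$ miners. Let $B=nb$ be its number of blocks per discount horizon at full power. In the regime of Theorem 1, the lower threshold is asymptotically
$$r^*=\frac1n+\frac{2n}B,$$
which is smallest at $n=\sqrt{B/2}$. For ten-minute blocks and $1/\rho=10$ years, $B=525{,}600$, and the minimum is near $n=513$.

Table I evaluates the leading terms. These values are only indicative, because $q$ is moderate at the thresholds when $m=2016$.

**Table I.** Leading-order thresholds for $B=525{,}600$.

| $n$ | 10 | 100 | 1000 | 3000 |
|---|---|---|---|---|
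| $r^*$ | 0.100 | 0.0104 | 0.0048 | 0.0117 |
| $nV/(m\ell)$ above which recovery is possible | 1.00 | 1.04 | 4.81 | 35.2 |
| $nV/(m\ell)$ above which recovery is certain | 10 | 100 | 1000 | 3000 |

Recovery requires a total future value of about $m\ell(1+2n^2/B)$. Thus, dividing a given network among more miners does not lower the leading-order requirement, and it raises the requirement quadratically once $n$ exceeds $\sqrt{B/2}$.

## V. Conclusion

We showed that hysteresis in mining participation arises under full energy costs when miners must work at a loss to reach a difficulty adjustment. For identical miners in the regime of Theorem 1, its asymptotic range is $1/n+2/b<r<1$. Identified blocks restore the $1/n$ law under the conditions of Section III-D.

Our model fixes the future values and excludes side payments and delayed publication. Proposition 2 does not cover strategies that use a miner's private record of his/her own blocks. Removing these restrictions, and finding the exact threshold when $q$ is comparable to $b$, remain open.

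## References

[1] S. Nakamoto, "Bitcoin: A peer-to-peer electronic cash system," 2008.

[2] G. Goren and A. Spiegelman, "Mind the mining," in *Proc. ACM EC*, 2019, arXiv:1902.03899.

[3] K. Toda, N. Kuze, and T. Ushio, "Game-theoretic approach to decision-making problem for blockchain mining," arXiv:2010.05370, 2020.

[4] A. Fiat, A. Karlin, E. Koutsoupias, and C. Papadimitriou, "Energy equilibria in proof-of-work mining," in *Proc. ACM EC*, 2019.

[5] S. Noda, K. Okumura, and Y. Hashimoto, "An economic analysis of difficulty adjustment algorithms in proof-of-work blockchain systems," in *Proc. ACM EC*, 2020.

[6] P. Chaidos, A. Kiayias, and E. Markakis, "Blockchain participation games," arXiv:2312.02769, 2023.

[7] L. M. Marx and S. A. Matthews, "Dynamic voluntary contribution to a public project," *Rev. Econ. Stud.*, vol. 67, 2000.

[8] A. Bonatti and J. Hörner, "Collaborating," *Amer. Econ. Rev.*, vol. 101, 2011.

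[9] G. Georgiadis, "Projects and team dynamics," *Rev. Econ. Stud.*, vol. 82, 2015.

[10] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[11] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[12] B. Holmström, "Moral hazard in teams," *Bell J. Econ.*, vol. 13, 1982.

[13] Y. Sannikov, "Games with imperfectly observable actions in continuous time," *Econometrica*, vol. 75, 2007.

[14] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, vol. 91, 2023.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
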